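# Exact One-Pass Sequence Mining over a Fixed Alphabet: Optimal Memory Exponents and the Markoff–Hurwitz Equation

Claude

*Autonomous unpublished manuscript*

"It's a poor sort of memory that only works backwards." – Lewis Carroll, *Through the Looking-Glass*, 1871.

***Abstract*—We determine, up to logarithmic factors, the worst-case memory needed to mine the exact collection of frequent sequences in one pass, the task addressed by the progressive algorithm ProSecCo. Fix $n\ge2$ items and a frequency threshold in $(0,1)$, and consider datasets of $N$ transactions with at most $K$ frequent sequences. There is an exponent $\gamma\ge2$ such that $O(K^\gamma\log N)$ bits suffice when $K$ is known. Once $N$ exceeds a constant multiple of $K^\gamma$, every algorithm with failure probability at most $0.05$ needs $\Omega(K^\gamma/\log^2K)$ bits, even if the transactions arrive in random order. Both bounds also hold for top-$K$ mining, and the same exponent gives the worst-case size of intermediate results that must contain all frequent sequences.**

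**When the sequences are strings, $\gamma$ is Baragar's exponent for the Markoff–Hurwitz equation in $n+1$ variables: it is $2$ for two items and lies between $2.430$ and $2.477$ for three. For sequences of itemsets we give an exact equation for $\gamma$ when $n=2$, and we show that $\gamma=\log_2(n/\ln2)+o(1)$ as $n$ grows.**

## I. Introduction

A *progressive* mining algorithm lets an analyst look at results while the dataset is still being read. Servan-Schreiber, Riondato, and Zgraggen [1] introduced such an algorithm, ProSecCo, for frequent sequences, together with a top-$k$ variant, ProSeK. It reads the transactions once, in random order. It is designed so that, with high probability, *1)* each intermediate result contains all the frequent sequences; and *2)* the last result is exact.

Two costs of this design are studied in [1] through experiments. The first is *memory*, which is observed not to grow with the dataset. The second is the number of *false positives* in the intermediate results. An interactive user asks for few patterns, so one would like both costs to be nearly linear in the number $K$ of sequences in the answer. With many passes, nearly linear memory is easy to achieve.

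We show that in one pass neither cost can be made nearly linear in the worst case, even with two items, and we find the optimal exponent for both. The answer depends on the *capacity* of a sequence, i.e., its number of distinct subsequences. In [1], the capacities of the *transactions* bound the sampling error. Here the capacities of the *patterns* determine the memory.

*Contributions:* Fix the number $n\ge2$ of items and a threshold $\theta\in(0,1)$. Let $Q(K)$ be the number of sequences of capacity at most $K$.

- We prove that $Q(K)=\Theta(K^\gamma)$ for some $\gamma\ge2$ (Theorem 2). If $K$ is known, $Q(K)$ counters suffice for exact progressive mining (Theorem 3).
- We prove that no algorithm has a smaller exponent. In random order, with failure probability at most $0.05$ and $N$ at least a constant multiple of $K^\gamma$, one needs $\Omega(K^\gamma/\log^2K)$ bits (Theorem 4). In arbitrary order, for $N\ge K^{\gamma+1}$, the optimal memory is $\Theta(K^\gamma\log N)$ (Theorem 5).
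- We show that an intermediate result can be forced to list $\Omega(K^\gamma)$ sequences when only $K$ are frequent, whatever the memory (Theorem 6). The algorithm of Theorem 3 never lists more than $O(K^\gamma)$.
- We evaluate $\gamma$ (Theorem 7 and Table I). For strings, it is the exponent with which the integer solutions of $x_0^2+\dots+x_n^2=(n+1)x_0\cdots x_n$ grow.

TABLE I: The exponent $\gamma$. The intervals and the asymptotics for strings use Baragar's estimates [2].

| Setting | Items | $\gamma$ |
|---|---|---|
| Strings | $2$ | $2$ |
| Strings | $3$ | in $(2.430,\,2.477)$ |
| Strings | $4$ | in $(2.730,\,2.798)$ |
| Strings | $n\to\infty$ | $\log_2n+o(1)$ |
| Sequences of itemsets | $2$ | about $2.14$ |
| Sequences of itemsets | $n\to\infty$ | $\log_2(n/\ln2)+o(1)$ |

## II. Related work

Agrawal and Srikant [3] introduced frequent sequence mining and solved it with multiple passes. Mendes et al. [4] gave one-pass algorithms whose output may contain false positives. Santoro et al. [5] continued the study of capacity-based sampling bounds begun in [1]. None of these works determines the memory needed for an exact answer in one pass.

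Space lower bounds are known for itemsets. Campagna and Pagh [6] proved one for finding the most frequent itemset of a given size in adversarial order, and left its extension to random order open. Liberty et al. [7] showed that sampling is an essentially optimal sketch for approximate itemset frequencies. These bounds draw their strength from a growing number of items, since $2^n$ counters solve any itemset problem. We keep $n$ fixed and bound the size of the answer. We know of no earlier lower bound superlinear in $K$ in this setting, in either order.

Our reductions use the standard information argument for the index problem [8]. The idea of splitting the input at random to handle random order is due to Chakrabarti et al. [9]. Our hard transactions are truncations of the standard description of the words that avoid a given subsequence (see, e.g., [10]).

Recurrences that count distinct subsequences are known for strings [11] and for sequences of itemsets [12]. Żak [13] related binary strings with a given number of subsequences to continued fractions, and Lemma 3 below is this known correspondence.

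Zagier [14] counted the solutions of the Markoff equation by linearizing its symmetries, and Baragar [2] treated more variables. Gamburd, Magee, and Ronan [15] obtained an asymptotic formula. Combined with the correspondence in Section V-A, their formula gives another proof of Theorem 2 for strings. Our proof also covers sequences of itemsets. It uses the standard pressure-function method and groups repeated letters as in [15].

## III. Preliminaries

### A. Sequence mining

Let $\mathcal I$ be a set of $n\ge2$ items, two of which we call $a$ and $b$. A *sequence* is a finite word over an alphabet $\mathcal A$ of itemsets. We consider two settings:

1) in the *general setting*, which is that of [1], $\mathcal A$ contains all non-empty subsets of $\mathcal I$;
2) in the *string setting*, $\mathcal A$ contains only the singletons, and we write $x$ for $\{x\}$.

All of Section IV applies to both. Unless stated otherwise, hidden constants may depend on $n$ and $\theta$.

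The *length* $|w|$ of $w$ is its number of itemsets, and its *item-length* $\|w\|$ is the sum of their sizes. We write $\langle A_1,\dots,A_k\rangle\sqsubseteq\langle B_1,\dots,B_{k'}\rangle$ if there are indices $j_1<\dots<j_k$ with $A_i\subseteq B_{j_i}$ for all $i$. A proper subsequence has strictly smaller item-length.

The *capacity* $\mathsf c(w)$ is the number of distinct non-empty subsequences of $w$. We set $S(w)=\mathsf c(w)+1$, which also counts the empty one. Define

$$\mathcal Q(K)=\{w\text{ non-empty}:\mathsf c(w)\le K\},\qquad Q(K)=|\mathcal Q(K)|,\qquad R(t)=|\{w:S(w)\le t\}|,$$

so that $Q(K)=R(K+1)-1$.

A dataset $\mathcal D$ is a bag of $N$ sequences, called *transactions*. The *support* of $w$ is the number of transactions $\tau$ with $w\sqsubseteq\tau$, and its *frequency* is the support divided by $N$. The collection $\mathsf{FS}(\mathcal D,\theta)$ consists of the non-empty sequences with support at least $T=\lceil\theta N\rceil$.

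Following [1], an *$\varepsilon$-approximation* is a list of sequences that contains $\mathsf{FS}(\mathcal D,\theta)$, contains no sequence of frequency below $\theta-\varepsilon$, and reports the frequency of each member within $\varepsilon/2$.

### B. One-pass algorithms

We study two tasks.

- *Threshold mining:* given the promise $|\mathsf{FS}(\mathcal D,\theta)|\le K$, output $\mathsf{FS}(\mathcal D,\theta)$ with exact supports.
- *Top-$K$ mining:* output $K$ non-empty sequences of largest support, with exact supports. Ties may be broken freely, and there is no promise.

ProSeK is asked to return all tied sequences, so lower bounds for the second task apply to it too.

An algorithm *uses $m$ bits* if, at each position of the stream, the state it carries to the next transaction takes at most $2^m$ values on the datasets under consideration. Buffered transactions are part of the state. In the lower bounds, the algorithm has free access to $N$, $K$, $\theta$, its position, and a random string, and its running time is unrestricted.

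In *random order*, the failure probability must be small for every dataset, over the random string and a uniformly random order of the transactions. In *arbitrary order*, it must be small for every dataset and every order.

We use a standard consequence of Fano's inequality [16]. Let $\xi_1,\xi_2,\dots$ be finitely many independent variables, each uniform on $G$ values. Suppose that each $\xi_i$ can be guessed, with error probability $e_i$, from the same $m$-bit state. Then

$$m\ge\sum_i\big((1-e_i)\log_2G-1\big),\qquad\text{and, if }G=2,\qquad m\ge2\sum_i\Big(\frac12-e_i\Big)^2.\tag{1}$$

### C. The Markoff–Hurwitz equation

Consider

$$x_0^2+x_1^2+\dots+x_n^2=(n+1)\,x_0x_1\cdots x_n.\tag{2}$$

The *move* at coordinate $j$ replaces $x_j$ by $(n+1)\prod_{i\ne j}x_i-x_j$. It is an involution on the set of solutions.

*Theorem 1 (Markoff, Hurwitz [17], Baragar [2]; see [15, Sections 1 and 2.1]):* Let $n\ge2$. Every solution of (2) in positive integers is obtained from $(1,\dots,1)$ by moves. There is a number $\beta(n+1)$ such that the number of these solutions with all coordinates at most $X$ is $(\log X)^{\beta(n+1)+o(1)}$. Moreover, $\beta(3)=2$, $\beta(4)\in(2.430,2.477)$, $\beta(5)\in(2.730,2.798)$, and $\beta(n+1)=\log_2n+o(1)$ as $n\to\infty$.

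We use this theorem only in Section V-A.

## IV. Memory bounds

### A. Intuition and motivation

Every subsequence of a frequent sequence is frequent. If there are at most $K$ frequent sequences, they therefore all lie in $\mathcal Q(K)$, and it is enough to count the members of this set.

Doing so looks wasteful, because one expects a random prefix of the data to rule out most candidates. However, a transaction can record a fact about a single candidate. For example, the string $b^La^{L+1}$ contains every string over $\{a,b\}$ of length at most $L$, except those that contain $ab$. We fill a dataset with transactions of this kind, and add a few copies of one candidate $w$. These copies make $w$ and its subsequences frequent, while the other candidates stay below the threshold. Until the first copy arrives, the algorithm cannot tell which facts it will need.

It remains to count the candidates, and to find many of them that are pairwise incomparable.

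### B. Counting the sequences of small capacity

*Theorem 2:* For each $n\ge2$ and each of the two settings, there is a number $\gamma\ge2$ such that $Q(K)=\Theta(K^\gamma)$.

The proof rests on the fact that $S$ is multiplicative up to a factor of two, unless one cuts between two copies of the same singleton. Let $E_A(w)$ and $H_A(w)$ be the numbers of distinct subsequences of $w$ whose last, respectively first, itemset is $A$. Directly from the definitions,

$$S(u)=1+\sum_AE_A(u),\qquad E_A(uB)=\begin{cases}S(u)&\text{if }A\subseteq B,\\E_A(u)&\text{otherwise.}\end{cases}\tag{3}$$

*Lemma 1:* For all sequences $u$ and $v$,

$$S(uv)=S(u)S(v)-\sum_{A\in\mathcal A}E_A(u)H_A(v).$$

*Proof:* Let $w=\langle A_1,\dots,A_k\rangle\sqsubseteq uv$. Call $i\in\{0,\dots,k\}$ a *cut* of $w$ if $\langle A_1,\dots,A_i\rangle\sqsubseteq u$ and $\langle A_{i+1},\dots,A_k\rangle\sqsubseteq v$. The cuts of $w$ form a non-empty interval, so there is exactly one more cut than there are pairs of consecutive cuts.

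Summed over $w$, the number of cuts is $S(u)S(v)$. Both $i-1$ and $i$ are cuts exactly when $\langle A_1,\dots,A_i\rangle\sqsubseteq u$ and $\langle A_i,\dots,A_k\rangle\sqsubseteq v$. The total number of such pairs is thus $\sum_AE_A(u)H_A(v)$. ■

We call the pair $(u,v)$ *compatible* unless $u$ ends with a singleton and $v$ starts with the same singleton.

*Lemma 2:* It holds that $E_A(u)\le S(u)/2$, unless $A$ is a singleton and is the last itemset of $u$. If $(u,v)$ is compatible, then

$$\tfrac12S(u)S(v)\le S(uv)\le S(u)S(v).$$

*Proof:* The first claim is trivial for empty $u$, so let $u=u'B$. Outside the excluded case, there is a non-empty $A'\subseteq B$ different from $A$. By (3), $E_A(u)\le S(u')=E_{A'}(u)$. The claim follows because $E_A(u)+E_{A'}(u)\le S(u)$. The mirror claim holds for $H_A$.

Let $p_A=E_A(u)/S(u)$ and $q_A=H_A(v)/S(v)$. Each of these vectors has sum at most one. By Lemma 1, it suffices to show that $\sum_Ap_Aq_A\le1/2$. This is clear if all entries of one vector are at most $1/2$. Otherwise $p_B>1/2$ and $q_{B'}>1/2$ for some $B$ and $B'$, and $B\ne B'$ by the first claim and compatibility. Then

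$$\sum_Ap_Aq_A\le p_B(1-q_{B'})+(1-p_B)q_{B'}=\frac{1-(2p_B-1)(2q_{B'}-1)}2\le\frac12.\qquad■$$

A *run* is either a sequence $x^j$, with $x$ a singleton and $j\ge1$, or a single itemset of size at least two. Every sequence factors uniquely into runs so that consecutive runs are compatible. Since $S(x^j)=j+1$, there are $O(1)$ runs with each value of $S$.

With $p_A=E_A(u)/S(u)$, Lemma 1 gives

$$\frac{S(ux^j)}{S(u)}=1+j(1-p_x),\qquad\frac{S(uB)}{S(u)}=2^{|B|}-\sum_{A\subseteq B}p_A.\tag{4}$$

By Lemma 2, *appending a compatible run multiplies $S$ by at least $3/2$*.

Let $\varphi$ be Euler's totient function.

*Lemma 3 (see [13]):* For $k\ge2$, exactly $\varphi(k)$ strings $v$ over $\{a,b\}$ have $S(v)=k-1$.

*Proof:* The pair $(p,q)=(E_a(v)+1,E_b(v)+1)$ equals $(1,1)$ for empty $v$. By (3), appending a letter maps it to $(p+q,q)$ or to $(p,p+q)$. By the subtractive Euclidean algorithm, this is a bijection between strings and pairs of coprime positive integers. Finally, $p+q=S(v)+1$. ■

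*Proof of Theorem 2:* For $s>1$, let $Z_r(s)$ be the sum of $S(w)^{-s}$ over the sequences $w$ with $r$ runs. The sum $Z_1(s)$ is finite and tends to infinity as $s\downarrow1$.

By symmetry among the items, the sequences that start with a given singleton contribute at most half of $Z_r(s)$. Lemma 2 then gives, for every $u$,

$$\tfrac12Z_r(s)\,S(u)^{-s}\le\sum_vS(uv)^{-s}\le2^sZ_r(s)\,S(u)^{-s},\tag{5}$$

where $v$ ranges over the sequences with $r$ runs such that $(u,v)$ is compatible. Summing over the $u$ with $r'$ runs yields $\frac12Z_rZ_{r'}\le Z_{r+r'}\le2^sZ_rZ_{r'}$. By Fekete's lemma, the limit $P(s)=\lim_rr^{-1}\ln Z_r(s)$ exists and satisfies

$$\tfrac12Z_r(s)\le e^{rP(s)}\le2^sZ_r(s)\quad\text{for all }r.$$

The function $P$ is finite and convex on $(1,\infty)$, hence continuous. It tends to infinity as $s\downarrow1$. A sequence with $r$ runs has $S\ge(3/2)^r$, so $P(s')\le P(s)-(s'-s)\ln(3/2)$ for $s'>s$. Thus $P$ has a unique zero $\gamma>1$, and

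$$2^{-\gamma}\le Z_r(\gamma)\le2\quad\text{for all }r.\tag{6}$$

Give each sequence $w$ the *weight* $\mu(w)=S(w)^{-\gamma}$. A *run-prefix* of $w$ is a prefix made of whole runs of $w$. Fix $t\ge1$, and fix $r$ with $(3/2)^r>t$. By (5) and (6), if $u$ has at most $r$ runs, then the $r$-run sequences with run-prefix $u$ have total weight $\Theta(\mu(u))$.

*Upper bound.* A sequence has at most two run-prefixes $u$ with $t/2<S(u)\le t$. Therefore

$$\sum_{t/2<S(u)\le t}\mu(u)=O(Z_r(\gamma))=O(1).\tag{7}$$

This sum has $O(t^\gamma)$ terms, since each is at least $t^{-\gamma}$. Adding over dyadic ranges gives $R(t)=O(t^\gamma)$.

*Lower bound.* Every $r$-run sequence has a run-prefix $u\rho$, with last run $\rho$, such that $S(u)\le t<S(u\rho)$. By Lemma 2, $S(\rho)>t/S(u)$ and $\mu(u\rho)\le2^\gamma\mu(u)\mu(\rho)$. For $y\ge1$, the runs with $S(\rho)>y$ have total weight $O(y^{1-\gamma})$. Hence

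$$2^{-\gamma}\le Z_r(\gamma)=O\Big(\sum_{S(u)\le t}\mu(u)\,\big(t/S(u)\big)^{1-\gamma}\Big)=O\Big(t^{1-\gamma}\sum_{S(u)\le t}\frac1{S(u)}\Big).$$

The last sum is therefore at least $ct^{\gamma-1}$ for a constant $c>0$. By the upper bound on $R$, its terms with $S(u)\le\eta t$ contribute $O((\eta t)^{\gamma-1})$. For a small constant $\eta>0$, this is at most $ct^{\gamma-1}/2$. Each remaining term is at most $1/(\eta t)$, so $R(t)\ge c\eta t^\gamma/2$.

Finally, Lemma 3 gives $R(t)\ge\sum_{2\le k\le t+1}\varphi(k)=\Omega(t^2)$, so $\gamma\ge2$. ■

A sequence of capacity $K$ may have length $K$, but most are far shorter. This yields the incomparable candidates that we need.

*Lemma 4:* For large $K$, the set $\mathcal Q(K-1)$ contains $\Omega(K^\gamma/\log^2K)$ sequences that have a common item-length and have length $O(\log^2K)$.

*Proof:* By Theorem 2 and (7), for $y\ge1$ the number of pairs $(u,v)$ with $S(u)S(v)\le y$ is

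$$\sum_{S(u)\le y}R\big(y/S(u)\big)=O\Big(y^\gamma\sum_{S(u)\le y}\mu(u)\Big)=O(y^\gamma\log2y).$$

Suppose that $w=u\rho v$, where $\rho$ is one of the runs of $w$ and $S(w)\le K$. Lemma 2 gives $S(u)S(\rho)S(v)\le4K$. Also $|\rho|\le S(\rho)$. Grouping the triples $(u,\rho,v)$ by $j=S(\rho)$ and using $\gamma\ge2$, we get

$$\sum_{S(w)\le K}|w|=O\Big(\sum_{j\le4K}j\,(K/j)^\gamma\log K\Big)=O(K^\gamma\log^2K).$$

Since $Q(K-1)=\Omega(K^\gamma)$, at least half of the members of $\mathcal Q(K-1)$ have length $O(\log^2K)$. Their item-lengths take $O(\log^2K)$ values, and we keep the most common one. ■

### C. Algorithm

The algorithm keeps one support counter for each member of $\mathcal Q(K)$. Suppose that the data is read in $r$ blocks of $\ell$ transactions, the last possibly shorter. For threshold mining, after block $i<r$ the algorithm sets

$$\varepsilon_i=2\sqrt{\frac{\ln(2rQ(K)/\delta)}{2i\ell}}$$

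and lists, with their observed frequencies, the members of $\mathcal Q(K)$ whose observed frequency is at least $\theta-\varepsilon_i/2$.

*Theorem 3:* Given $K$, this deterministic algorithm solves both tasks in arbitrary order with $Q(K)\lceil\log_2(N+1)\rceil=O(K^\gamma\log N)$ bits. For threshold mining, each intermediate result has at most $Q(K)$ members. In random order, with probability at least $1-\delta$, the $i$-th result is an $\varepsilon_i$-approximation for every $i<r$.

*Proof:* Under the promise, $\mathsf{FS}(\mathcal D,\theta)\subseteq\mathcal Q(K)$, so the counters give the exact answer.

For top-$K$ mining, order all non-empty sequences by decreasing support, breaking ties by increasing item-length. Each sequence comes after all its proper subsequences. The first $K$ sequences thus lie in $\mathcal Q(K)$.

Hoeffding's inequality holds for sampling without replacement [18]. It shows that a given observed frequency after block $i$ is off by $\varepsilon_i/2$ or more with probability at most $2e^{-i\ell\varepsilon_i^2/2}=\delta/(rQ(K))$. By a union bound, with probability at least $1-\delta$ no such deviation occurs. The three properties of an $\varepsilon_i$-approximation then follow. ■

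### D. Lower bound in random order

*Theorem 4:* Fix $n\ge2$ and $\theta\in(0,1)$. There is a constant $C$ such that, for $K\ge C$ and $N\ge CK^\gamma$, every one-pass algorithm that solves either task in random order with failure probability at most $1/20$ uses $\Omega(K^\gamma/\log^2K)$ bits.

The bound holds even on datasets in which transactions have length $O(\log^4K)$ and every infrequent sequence has frequency at most $\theta-\Omega(K^{-\gamma})$. Without this last condition, it also holds for threshold mining when no supports have to be reported.

The theorem says that random order, randomization, and unlimited computation together save at most logarithmic factors over Theorem 3. The failure probability $1/20$ is the one used in the experiments of [1].

We first build the transactions. Let $U$ consist of $L$ copies of a list of all the itemsets in $\mathcal A$. It contains every sequence of length at most $L$.

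*Lemma 5:* For every non-empty $u$ and every $L\ge1$, there is a transaction $\tau_u$ of length $O(|u|L)$ such that, whenever $|v|\le L$,

$$v\sqsubseteq\tau_u\iff u\not\sqsubseteq v.$$

*Proof:* Let $u=\langle A_1,\dots,A_k\rangle$. Let $P_i$ be a list of all the itemsets in $\mathcal A$ that do not contain $A_i$. Let $A_i^+=A_i$ in the string setting, and $A_i^+=\mathcal I$ in the general setting. In both cases $A_i^+$ contains every itemset of $\mathcal A$ that contains $A_i$. Define

$$\tau_u=P_1^L\,A_1^+\,P_2^L\,A_2^+\cdots A_{k-1}^+\,P_k^L.$$

By induction on $i<k$, an embedding of $u$ in $\tau_u$ must match $A_i$ at or after the displayed $A_i^+$. It must then match $A_k$ inside $P_k^L$, which is impossible. Thus no $v$ that contains $u$ is a subsequence of $\tau_u$.

Now let $u\not\sqsubseteq v$, and match the itemsets of $u$ in $v$ greedily from the left. This gives $v=v_1B_1v_2\cdots B_{j-1}v_j$ for some $j\le k$, where $A_i\subseteq B_i$ and no itemset of $v_i$ contains $A_i$. Then $v_i\sqsubseteq P_i^L$ and $B_i\subseteq A_i^+$, so $v\sqsubseteq\tau_u$. ■

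*Proof of Theorem 4:* Let $\mathcal W$ be the family from Lemma 4, let $M=|\mathcal W|$, and let $L=O(\log^2K)$ bound the lengths of its members. No member is a subsequence of another. For large $K$ we have $M>n$, so their common item-length is at least two. Set

$$G=\left\lfloor\frac{\min(\theta,1-\theta)\,N}{2(M+1)}\right\rfloor.$$

For large $C$ we have $G\ge1$, and hence $T\ge2(M+1)G$, $N-T\ge3G$, and $G/N=\Omega(K^{-\gamma})$.

*The datasets.* Choose $w\in\mathcal W$ and bits $\xi_{u,j}$, for $u\in\mathcal W$ and $1\le j\le G$. The dataset has four groups of transactions:

1) for each pair $(u,j)$, the transaction $\tau_u$ if $\xi_{u,j}=1$, and $U$ otherwise;
2) $2G$ copies of $w$;
3) $T-(M+1)G$ copies of $U$;
4) $N-T-G$ copies of $\langle a\rangle$.

The first three groups hold $T+G$ transactions. The fourth affects only the support of $\langle a\rangle$. That sequence belongs to every transaction outside the second group, so it is frequent.

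Any other sequence $v\not\sqsubseteq w$ misses the second group and has support at most $T-G$. By Lemma 5, a sequence $v\sqsubseteq w$ misses $\tau_u$ exactly when $u\sqsubseteq v$, which forces $u=v=w$. Hence all non-empty subsequences of $w$ are frequent, and $w$ itself has support

$$T+G-\sum_{j=1}^G\xi_{w,j}.\tag{8}$$

There are at most $\mathsf c(w)+1\le K$ frequent sequences, so a correct answer to either task reports (8). The dataset also has the transaction lengths and the frequency gap claimed in the theorem.

*The order.* Draw $w$ and all the bits independently and uniformly. Give each of the $N$ slots in the description above an independent uniform time in $[0,1]$, and present the transactions by increasing time. This order is uniformly random. Call a slot *early* if its time is at most $p$, where $(1-p)^G=2/3$.

Let $\mathsf E$ be the event that no slot of the second group is early. Then $\Pr(\mathsf E)=4/9$. Let $J$ be the set of $u\in\mathcal W$ for which some slot $(u,j)$ is early. The set $J$ is independent of $\mathsf E$, and $\mathbb E|J|=M/3$. For $u\in J$, let $\xi_u$ be the bit of its first early slot.

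*The information bound.* Condition on times for which $\mathsf E$ holds, on the random string of the algorithm, and on all the bits except $(\xi_u)_{u\in J}$. The state after the early transactions is a function of $(\xi_u)_{u\in J}$ that does not depend on $w$. The remaining transactions depend on $w$, but not on $(\xi_u)_{u\in J}$.

For each $w\in J$, we can therefore finish the run from this state and use (8) to guess $\xi_w$. The guess is right whenever the algorithm is. If $e_w$ is its error probability, then (1) and the Cauchy–Schwarz inequality give

$$\sum_{w\in J}\Big(\frac12-e_w\Big)\le\sqrt{\frac{Mm}2}.$$

As $w$ is uniform in $\mathcal W$, the conditional failure probability is at least $|J|/(2M)-\sqrt{m/(2M)}$. Averaging, we obtain

$$\frac1{20}\ge\frac49\left(\frac16-\sqrt{\frac m{2M}}\right).$$

Thus $m\ge2(13/240)^2M\ge M/200$.

*Without supports.* Take $G=1$ instead, and replace one copy of $U$ in the third group by $\langle a\rangle$. The promise still holds, and $w$ is now frequent exactly when $\xi_{w,1}=0$. The same argument applies. ■

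### E. Lower bound in arbitrary order

When the order is adversarial, Theorem 3 is tight up to a constant factor.

*Theorem 5:* Let $\theta\in(0,1)$, and suppose that $G=\lfloor\min(\theta,1-\theta)N/(2Q(K))\rfloor\ge1$. Every one-pass algorithm that solves either task in arbitrary order with failure probability at most $\delta$ uses at least

$$Q(K)\big((1-\delta)\log_2G-1\big)\text{ bits.}$$

For fixed $\delta<1$ and large $N\ge K^{\gamma+1}$, the optimal memory is therefore $\Theta(K^\gamma\log N)$. For deterministic algorithms, with $K$ fixed and $N\to\infty$, it is $(1+o(1))\,Q(K)\log_2N$.

*Proof:* Write $Q=Q(K)$. Apply Lemma 5 with $L=K$, which bounds the length of every member of $\mathcal Q(K)$.

For each $u\in\mathcal Q(K)$, draw $\xi_u$ independently and uniformly from $\{0,\dots,G-1\}$. Present $\xi_u$ copies of $\tau_u$ and $G-\xi_u$ copies of $U$. Consider the state after these $QG$ transactions. By the choice of $G$, we have $QG<T$ and $QG\le N-T$.

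Given any $w\in\mathcal Q(K)$, continue with $T$ copies of $w$, followed by $N-T-QG$ copies of a one-item subsequence of $w$. The frequent sequences are exactly the at most $K$ non-empty subsequences of $w$, so both tasks report all their supports. By Lemma 5, the support of such a subsequence $v$ is a known number minus

$$\sum_{u\sqsubseteq v,\ u\text{ non-empty}}\xi_u.$$

By induction on $\|v\|$, these sums determine $\xi_v$ for every non-empty $v\sqsubseteq w$, and in particular $\xi_w$.

Each $\xi_w$ can thus be guessed from the same state with error probability at most $\delta$. Apply (1) for each value of the random string, and average. ■

### F. Size of the intermediate results

The *precision* of a list is the fraction of its members that are frequent. On a dataset with exactly $K$ frequent sequences, the lists of Theorem 3 have precision $\Omega(K^{1-\gamma})$ whenever they contain all of them. This cannot be improved in the worst case, even with unlimited memory.

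*Theorem 6:* Let $\theta,\alpha\in(0,1)$, $K\ge2$, and $N>T$. Suppose that, after $\lfloor\alpha N\rfloor$ transactions in random order, an algorithm outputs a list that contains $\mathsf{FS}(\mathcal D,\theta)$ with probability at least $1-\delta$ whenever $|\mathsf{FS}(\mathcal D,\theta)|\le K$. Then there is a dataset with exactly $K$ frequent sequences on which, with probability at least $1-\alpha-2\delta$, the list has at least $Q(K-1)/2=\Omega(K^\gamma)$ members.

*Proof:* Let $L=K$. For $w\in\mathcal Q(K-1)$, let $\mathcal D_w$ consist of $T-1$ copies of $U$, $N-T$ copies of $\langle a\rangle$, and one further transaction equal to $w$. Its frequent sequences are $\langle a\rangle$ and the non-empty subsequences of $w$.

With probability $\pi\ge1-\alpha$, the further transaction has not been read when the list is output. Conditioned on this event, the distribution of the list does not depend on $w$. Under this distribution, each member of $\mathcal Q(K-1)$ is missing with probability at most $\delta/\pi$. By Markov's inequality, more than half of them are missing with probability at most $2\delta/\pi$.

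On every $\mathcal D_w$, the list therefore has at least $Q(K-1)/2$ members with probability at least $\pi-2\delta$. For $w=b^{K-1}$ there are exactly $K$ frequent sequences. ■

### G. Discussion

*The cost of one pass:* With up to $K+1$ passes, threshold mining needs only $O(K)$ counters. In pass $j$, one counts the extensions by one itemset of the frequent sequences of length $j-1$. The superlinear exponent is thus caused by the restriction on passes.

*Large alphabets:* The bound $m\ge M/200$ in the proof of Theorem 4 has no hidden dependence on $n$. For $K\ge4$, one may take $\mathcal W$ to be all strings of length $\lfloor\log_2K\rfloor$. For every $n$ and all large enough $N$, this gives a lower bound of $n^{\lfloor\log_2K\rfloor}/200$ bits.

*Scope:* Our hard datasets have many sequences slightly below the threshold, so the bounds do not contradict the measurements in [1]. They show that a small answer and a small alphabet do not by themselves guarantee nearly linear memory or high precision.

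## V. Evaluation of the exponent

*Theorem 7:* The exponent $\gamma$ of Theorem 2 has the following values.

1) In the string setting, $\gamma=\beta(n+1)$.
2) In the general setting with $n=2$, $\gamma$ is the unique solution in $(2,\infty)$ of
$$\sum_{k\ge2}\frac{\varphi(k)}{(2k-1)^\gamma}=1.$$
3) In the general setting, $\gamma=\log_2(n/\ln2)+O(n^{-0.58})$ as $n\to\infty$.

Numerically, the solution in part 2 is about $2.14$. For parts 2 and 3 we use a consequence of Theorem 2: the series $\sum_wS(w)^{-s}$ converges exactly when $s>\gamma$.

### A. Strings

We show that strings are addresses of solutions of (2), and that $S(w)$ is, up to a constant factor, the logarithm of the largest coordinate of the solution at address $w$. For example, when $n=2$, the empty string and the strings $a$, $aa$, $ab$ have $S=1,2,3,4$, and they lead to the Markoff numbers $2,5,13,29$.

*Proof of part 1:* By Theorem 1, every positive solution is reached from $(1,\dots,1)$ by moves. Since moves are involutions, we may assume that no two consecutive ones are at the same coordinate.

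There are $n+1$ symmetric choices for the first move, which changes one coordinate to $n$. Fix one choice, and label the other $n$ coordinates with the items. Each later move acts on a labeled coordinate. We record its label and pass that label to the coordinate moved just before. The later moves are then encoded bijectively by a string $w$.

Let $Y$ be the value of the coordinate moved last, and let $X_x$ be the value of the coordinate labeled $x$. Initially $Y=n$ and every $X_x=1$. Appending $x$ to $w$ performs the simultaneous update

$$X_x\leftarrow Y,\qquad Y\leftarrow(n+1)\,Y\prod_{y\ne x}X_y-X_x.$$

If $1\le X_y<Y$ for all $y$, the new value of $Y$ lies between $nY\prod_{y\ne x}X_y$ and $(n+1)Y\prod_{y\ne x}X_y$. By induction, all coordinates are positive and $Y$ is the unique largest. A solution therefore determines its last move, and hence all its moves.

By (3), appending $x$ to $w$ also performs the simultaneous update

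$$E_x\leftarrow S,\qquad S\leftarrow1+S+\sum_{y\ne x}E_y,$$

starting from $S=1$ and every $E_x=0$. Comparing the two updates gives, by induction,

$$n^{E_x(w)}\le X_x\le(n+1)^{E_x(w)},\qquad n^{S(w)}\le Y\le(n+1)^{S(w)}.$$

Let $V(X)$ be the number of positive solutions with all coordinates at most $X$. It follows that

$$(n+1)\,R(\log_{n+1}X)\le V(X)-1\le(n+1)\,R(\log_nX).$$

Thus $V(X)=\Theta((\log X)^\gamma)$, and Theorem 1 gives $\gamma=\beta(n+1)$. ■

### B. Sequences of itemsets over two items

*Proof of part 2:* Let $F=\{a,b\}$. We claim that, for every sequence $u$ and every string $v$ over the singletons $a$ and $b$,

$$2S(uFv)+1=\big(2S(u)+1\big)\big(2S(v)+1\big).\tag{9}$$

After $uF$ is read, (3) gives $E_a=E_b=E_F=S(u)$. While $v$ is read, $E_F$ does not change. Put $h=S(u)+1$ and $(p,q)=(E_a+h,E_b+h)$, so that $S=p+q-h$.

By (3), the pair $(p,q)$ follows the recurrence in the proof of Lemma 3, starting from $p=q=2S(u)+1$. After $v$ is read, we therefore have $p+q=(2S(u)+1)(S(v)+1)$. Hence $S(uFv)=2S(u)S(v)+S(u)+S(v)$, which is (9).

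Every sequence can be written uniquely as $v_1Fv_2\cdots Fv_j$, with $j\ge1$ and with the $v_i$ possibly empty strings. By (9) and Lemma 3,

$$\sum_w\big(2S(w)+1\big)^{-s}=\sum_{j\ge1}D(s)^j,\qquad\text{where }D(s)=\sum_{k\ge2}\frac{\varphi(k)}{(2k-1)^s}.$$

The left side converges exactly when $s>\gamma$, and the right side exactly when $D(s)<1$. On $(2,\infty)$, the function $D$ decreases continuously from infinity to zero. Therefore $D(\gamma)=1$. ■

### C. Sequences of itemsets over many items

*Proof of part 3:* In this proof all constants are absolute. Write $z=2^{-s}$.

Since $S(w)\le2^{\|w\|}$, we have

$$\sum_wS(w)^{-s}\ge\sum_{k\ge0}\big((1+z)^n-1\big)^k.$$

The right side diverges when $(1+z)^n=2$. Hence $\gamma\ge-\log_2(2^{1/n}-1)=\log_2(n/\ln2)-O(1/n)$.

For the other direction, let $n\ge4$ and $z\le1/n$, so that $s\ge2$. Fix a sequence $u$. We use (4) to bound the sum of $(S(u\rho)/S(u))^{-s}$ over the runs $\rho$ such that $(u,\rho)$ is compatible.

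If $u$ does not end with the singleton $x$, the runs $x^j$ contribute $g(p_x)$, where $g(p)=\sum_{j\ge1}(1+j(1-p))^{-s}$. By Lemma 2, $p_x\le1/2$, so convexity gives $g(p_x)\le g(0)+2p_x\,g(1/2)$. As $\sum_xp_x\le1$, all the singleton runs together contribute at most

$$n\,g(0)+2g(1/2)=nz+(n+2^{s+1})\sum_{j\ge3}j^{-s}=nz+O\big((2/3)^s\big).$$

For an itemset $B$ with $|B|\ge2$, put $p(B)=\sum_{A\subseteq B}p_A\le1$. By convexity, its contribution is

$$\big(2^{|B|}-p(B)\big)^{-s}\le z^{|B|}+p(B)\big(2^{|B|}-1\big)^{-s}\le z^{|B|}\big(1+(4/3)^sp(B)\big).$$

Moreover,

$$\sum_Bz^{|B|}p(B)=\sum_Ap_A\sum_{B\supseteq A}z^{|B|}\le z(1+z)^n\le ez.$$

We have $(4/3)^sz=(2/3)^s\le n^{-0.58}$. The sum over all compatible runs is therefore at most

$$\lambda=(1+z)^n-1+C_0n^{-0.58}$$

for an absolute constant $C_0>0$. It follows that $Z_{r+1}(s)\le\lambda Z_r(s)$ for all $r$.

Take $z=(\ln2-C_0n^{-0.58})/n$. For large $n$,

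$$(1+z)^n\le2\exp(-C_0n^{-0.58})<2-C_0n^{-0.58},$$

so $\lambda<1$. Then $\sum_wS(w)^{-s}$ converges, and $\gamma<s=\log_2(n/\ln2)+O(n^{-0.58})$. ■

## VI. Conclusions

Over a fixed alphabet and on large datasets, the worst-case memory of exact one-pass sequence mining with an answer of size at most $K$ is, up to logarithmic factors, the number of sequences of capacity at most $K$. Up to a constant factor, this number is also the worst-case size of intermediate results that must contain every frequent sequence. It grows as $K^\gamma$ with $\gamma\ge2$, and for strings $\gamma$ is the Markoff–Hurwitz exponent.

In random order, our upper and lower bounds differ by a factor $O(\log^2K\log N)$, which we have not closed. It would also be interesting to find the optimal exponent for two passes, and for one pass when the final supports may be off by a polylogarithmic number of transactions.
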